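# Worst-Case Eigenvalue Concentration of Fisher Information for Simple ReLU Networks with Application to MDL Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a two-layer ReLU network with $d$ Gaussian inputs, the first $d(d+3)/2$ eigenvalues of the Fisher information matrix carry 97.7% of its trace, whatever the width. Takeishi and Takeuchi built a minimum description length (MDL) estimator on this fact. We ask how much of this share is guaranteed for every symmetric input distribution and every matrix of hidden weights. As $d\to\infty$, the answer is exactly one half, which the first $d$ eigenvalues already supply. We construct networks whose inputs are three-wise independent signs and whose first $d^{2.08}$ eigenvalues carry only $1/2+o(1)$ of the trace. In contrast, four-wise independence guarantees 86.6%. We also show that the number of directions needed to improve on one half has the critical exponent $\kappa=\sup_A H(|A|)/H(A)$, where $H$ is the entropy of the normalized squared singular values and $|A|$ is the entrywise absolute value. The main step is the bound $\kappa>2.08$, which we obtain from quadratic polynomials over the binary field. Lower bounds on the risk of MDL estimators follow.

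**Index Terms.** Fisher Information Matrix, Neural Network, Minimum Description Length Principle, Low-Rank Approximation, Fourier Entropy.

## I. Introduction

One explanation for the success of large neural networks is that few of their parameter directions matter. The MDL principle turns this idea into risk bounds, since a short two-stage code yields a good estimator by the theorem of Barron and Cover [1].

Takeishi and Takeuchi [2] carried this out for the last layer of a ReLU network with $d$ inputs and $m$ hidden nodes. Their code describes only $D_0=d(d+3)/2$ directions. It rests on the fact that these directions carry about 97.7% of the trace of the Fisher information matrix (FIM) when the inputs and the hidden weights are Gaussian [2], [3].

In this paper, we ask how much of the 97.7% is due to ReLU and how much to the Gaussian assumption. ReLU splits as $t/2+|t|/2$. For any symmetric input distribution, the linear part puts half of the trace in $d$ directions. The other 47.7% comes from approximating $|t|$ by a quadratic polynomial. The entrywise square of a matrix of rank $d$ always has rank at most $d(d+1)/2$, so one might expect a fixed portion of this gain to survive for every distribution.

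We show that none of it survives, even if the directions are chosen optimally. For symmetric inputs and arbitrary hidden weights, the results are as follows.

| Inputs | Guaranteed share of the first $D_0$ eigenvalues |
|---|---|
| Standard Gaussian | at least $(3+\pi)/(2\pi)>0.977$ (essentially [3]) |
| Four-wise independent signs | at least $\sqrt3/2>0.866$ (Theorem 1) |
| Three-wise independent signs, or no restriction | exactly $1/2$ as $d\to\infty$ (Theorem 3) |

The last line is our main result. It remains true when $D_0$ is replaced by $d^{2.08}$.

We first state the setting and the positive bounds (Section II). We then reduce the worst case to an entropy ratio (Section III). Finally, we construct the networks and derive the consequences for MDL estimators (Section IV).

### A. Related Works

The approximate spectral decomposition of the FIM is due to Takeishi, Iida, and Takeuchi [3]. The corresponding functions were identified in [4], [5], and [4] names general input distributions as a direction for future work.

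Low-rank approximations of entrywise functions of a matrix are usually built from polynomials [6], [7]. Their computational hardness is studied in [8]. Yehudai and Shamir [9] proved exponential lower bounds for approximating a ReLU neuron by random features under Gaussian inputs. These bounds concern a relative error that tends to zero. Our example has the opposite character: the absolute value of a matrix of rank $d$ is almost orthogonal to every matrix of rank $O(d^2)$. We know of no earlier example with this property.

In quantum terms, $H(A)$ is an entanglement entropy. Grover and Fisher [10] studied the effect of removing the signs of a wave function, and found that it lowers the entanglement of random states. The Rényi entropies of integer order $j\ge2$ can never increase, because $\mathrm{tr}(AA^\top)^j\le \mathrm{tr}(|A||A|^\top)^j$. Such inequalities fail at other orders, a phenomenon known from the Hardy–Littlewood majorant problem [11], [12]. We need a quantitative failure at order one, by a factor greater than two.

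Several of our tools are standard. Green and Ruzsa [12] amplify a majorant counterexample by products. The truncation in Section III is the typical subspace method [13]. Composition with inner products, as in Lemma 2, is familiar in communication complexity [14]. We use the character sums of alternating matrices computed by Delsarte and Goethals [15], and Lemma 3 is close to Schmidt's reduction of the sums for quadratic forms to these [16].

## II. Fisher Information Matrix and its Leading Directions

Let $x\in\mathbb R^{1\times d}$ be a random input and $W\in\mathbb R^{d\times m}$ a fixed matrix. We consider the model $p_v(y|x)$ given by

$$y=Xv^\top+\epsilon,\qquad X=\varphi(xW),\qquad \epsilon\sim N(0,\sigma^2),$$

where $\varphi(t)=\max\{t,0\}$ acts entrywise. The FIM of $v$ is $J/\sigma^2$, where $J=\mathbb E[X^\top X]$. Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $J$. For real $D\ge0$, the share of the trace outside the first $D$ directions is

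$$\beta_D=\frac{\sum_{i>D}\mu_i}{\mathrm{tr}(J)}=\min_\Pi\frac{\mathrm{tr}(\Pi J)}{\mathrm{tr}(J)}. \tag{1}$$

The second equality is Ky Fan's principle, in which $\Pi$ ranges over orthogonal projectors whose kernel has dimension at most $D$. The risk bound of [2, Corollary 1] contains the term $2\beta_D\mathrm{tr}(J)/\sigma^2$, which does not decrease with the sample size.

We assume the following throughout.

**Assumption 1.** The vectors $x$ and $-x$ have the same distribution, $\mathbb E\|x\|^2<\infty$, and $\mathrm{tr}(J)>0$.

*Remark:* Without symmetry, the question is trivial already for $d=3$. Put $\theta_i=2\pi i/m$. Let $x$ be uniform on the points $(\cos\theta_i,\sin\theta_i,1)$, and let the $i$-th column of $W$ be $(\cos\theta_i,\sin\theta_i,-\cos\theta_1)^\top$. Then $J$ is a multiple of $I_m$.

Define $J_{\rm abs}=\mathbb E[|xW|^\top|xW|]/4$, and let $\beta_D^{\rm abs}$ be the quantity (1) for this matrix.

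**Lemma 1.** For all $D\ge0$, we have $\beta_{D+d}\le\beta_D^{\rm abs}/2\le\beta_D$. In particular, $\beta_d\le1/2$.

*Proof:* Expand $X=(xW+|xW|)/2$. The cross terms are odd in $x$, so $J=J_{\rm lin}+J_{\rm abs}$ with $J_{\rm lin}=W^\top\mathbb E[x^\top x]W/4$. Both summands are positive semidefinite and have trace $\mathrm{tr}(J)/2$. This gives the second inequality. For the first, let the kernel of $\Pi$ in (1) be spanned by the range of $J_{\rm lin}$ and the first $\lfloor D\rfloor$ eigenvectors of $J_{\rm abs}$. ∎

A bound on the fourth moments gives much more than one half.

**Theorem 1.** Assume that $\mathbb E[x^\top x]=I_d$ and $\mathbb E(xw)^4\le3\|w\|^4$ for all $w\in\mathbb R^{d\times1}$. Then, for every $m$ and $W$,

$$\beta_{D_0}\le1-\sqrt3/2<0.134 .$$

If $x$ is standard Gaussian, then $\beta_{D_0}\le1/2-3/(2\pi)<0.023$.

*Remark:* The moment conditions hold for four-wise independent uniform signs. The Gaussian case can also be read off from the decomposition in [3].

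*Proof:* Fix $a,b>0$. For a nonzero column $w$ of $W$, put $Z=xw/\|w\|$ and approximate $\varphi(xw)$ by $\|w\|(Z+a+bZ^2)/2$. All these approximations lie in the span of the $D_0$ functions $x_i$ and $a\delta_{ij}+bx_ix_j$ $(i\le j)$. Hence the vector of approximations takes values in a fixed subspace of $\mathbb R^m$ of dimension at most $D_0$. We use this subspace as the kernel in (1). Since $\mathbb E\varphi(xw)^2=\|w\|^2/2$, we obtain

$$\beta_{D_0}\le\tfrac12\max_w\mathbb E(|Z|-a-bZ^2)^2 .$$

By $a|Z|+b|Z|^3\ge2\sqrt{ab}\,Z^2$, the expectation is at most $1+a^2+2ab+3b^2-4\sqrt{ab}$. This equals $2-\sqrt3$ for $b=3^{1/4}/(3+\sqrt3)$ and $a=\sqrt3\,b$. For Gaussian $Z$ and $a=b=1/\sqrt{2\pi}$, the expectation is $1-3/\pi$. ∎

## III. Spectral Entropy and the Critical Exponent

Let $\beta^*(d,D)$ be the supremum of $\beta_D$ over all widths, weights, and input distributions that satisfy Assumption 1.

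For a nonzero real matrix $A$ with singular values $s_1\ge s_2\ge\cdots$, define

$$H(A)=-\sum_iq_i\log q_i,\qquad q_i=\frac{s_i^2}{\|A\|_F^2}.$$

Further, define

$$\kappa=\sup_{\mathrm{rank}A\ge2}\frac{H(|A|)}{H(A)}\in[1,\infty],$$

where the supremum is over real matrices of all sizes.

### A. Threshold for the Worst Case

The following theorem identifies $\kappa$ as the exponent at which the worst case departs from one half.

**Theorem 2.**

1) If $1\le\gamma<\kappa$, there is $c>0$ such that $1/2-d^{-c}\le\beta^*(d,d^\gamma)\le1/2$ for all large $d$.
2) If $\gamma>\kappa$, then $\limsup_{d\to\infty}\beta^*(d,d^\gamma)\le\kappa/(2\gamma)<1/2$.

### B. Design of the Network

Let $\gamma\ge1$, and let $A$ satisfy $\|A\|_F=1$ and $H(|A|)>\gamma H(A)$. Choose $h$ and $h'$ with

$$H(A)<h,\qquad \gamma h<h'<H(|A|).$$

Given $d$, put $t=\lfloor(\log d)/h\rfloor$, and let $N\times m$ be the size of the Kronecker power $A^{\otimes t}$. Since $\min\{N,m\}\ge e^{tH(|A|)}$, we have $d\le\min\{N,m\}$ for large $d$.

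Let $M=U\Sigma V^\top$ consist of the first $d$ terms of a singular value decomposition of $A^{\otimes t}$, so that $U$ is $N\times d$. Let $\xi$ be a uniform row index and $S$ an independent uniform sign. We define

$$x=S\sqrt N\,U_{\xi,\cdot},\qquad W=\Sigma V^\top. \tag{2}$$

Then Assumption 1 holds, $\mathbb E[x^\top x]=I_d$, and $J_{\rm abs}=|M|^\top|M|/4$.

### C. Proof of Theorem 2

We prove 1) with the network (2). Below, $c_1,c_2,c_3$ are positive constants independent of $d$.

The squared singular values of $A^{\otimes t}$ form the $t$-fold product of a distribution with entropy $H(A)$. At most $e^{ht}\le d$ of them are at least $e^{-ht}$. By Hoeffding's inequality, the others sum to at most $e^{-c_1t}$. Taking absolute values does not increase distances, so

$$\big\||A|^{\otimes t}-|M|\big\|_F^2\le\|A^{\otimes t}-M\|_F^2\le e^{-c_1t}.$$

In the same way, the squared singular values of $|A|^{\otimes t}$ that exceed $e^{-h't}$ sum to at most $e^{-c_2t}$. For large $d$, the first $d^\gamma$ of them therefore sum to at most $e^{-c_2t}+d^\gamma e^{-h't}\le e^{-c_3t}$. Hence every orthogonal projector $\Pi'$ of rank at most $d^\gamma$ satisfies

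$$\big\||M|\Pi'\big\|_F\le e^{-c_3t/2}+e^{-c_1t/2}.$$

On the other hand, $\|M\|_F^2\ge1-e^{-c_1t}$. Thus $\beta^{\rm abs}_{d^\gamma}\ge1-d^{-c}$ for some $c>0$ and all large $d$. Lemma 1 gives both inequalities in 1).

For 2), first suppose that $x$ has finite support. Let $A$ have the rows $\sqrt{\Pr(x)}\,xW$, so that $J_{\rm abs}=|A|^\top|A|/4$. Since $A$ has rank at most $d$, we have $H(|A|)\le\kappa\log d$. This includes the case of rank one, in which $|A|$ also has rank one. The normalized eigenvalues of $J_{\rm abs}$ satisfy $q_i\le1/i$. Hence, for $D>1$,

$$\beta_D^{\rm abs}\log D\le\sum_{i>D}q_i\log\frac1{q_i}\le\kappa\log d .$$

A general input is a mean-square limit of symmetric inputs with finite support. The matrix $J_{\rm abs}$ is continuous under such limits, so the bound holds in general. Taking $D=d^\gamma-d$ in Lemma 1 proves 2). ∎

## IV. Simple ReLU Networks with Three-Wise Independent Inputs

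### A. Worst-Case Share of the Leading Eigenvalues

Our main result is the following.

**Theorem 3.** There is $c>0$ with the following property. For every sufficiently large $d$, there exist

- a symmetric input $x\in\{-1,1\}^d$ whose entries are three-wise independent uniform signs,
- a width $m=d^{O(1)}$, and
- a matrix $W$ whose columns all have norm $\sqrt{d/m}$,

such that $\mathrm{tr}(J)=d/2$ and

$$\frac12-d^{-c}\le\beta_D\le\frac12\qquad\text{for all } d\le D\le d^{2.085}.$$

In particular, $\lim_{d\to\infty}\beta^*\big(d,\,d(d+3)/2\big)=1/2$.

*Remark:* Multiplying $x$ by one independent $N(0,1)$ variable leaves $J$ unchanged. Hence the same spectrum occurs with uncorrelated inputs that are each standard normal.

For a real function $F$ on a finite vector space over $\mathbb F_2$, write $F=\sum_\omega\hat F(\omega)(-1)^{\omega(\cdot)}$, where $\omega$ ranges over the linear functionals. Let $\|F\|^2=\sum_\omega\hat F(\omega)^2$, which is the mean of $F^2$. The Fourier entropy $H(F)$ is the entropy of the distribution $\hat F(\omega)^2/\|F\|^2$. Theorem 3 follows from the next statement.

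**Theorem 4.** There is a real function $F$ on a finite vector space over $\mathbb F_2$ such that $H(|F|)>2.085\,H(F)>0$. Consequently, $\kappa>2.085$.

The second assertion follows from the first. Indeed, the matrix $A_{\xi\eta}=F(\xi+\eta)$ has the characters as eigenvectors, with eigenvalues proportional to $\hat F(\omega)$. Hence $H(A)=H(F)$ and $H(|A|)=H(|F|)$.

*Proof of Theorem 3:* Normalize this matrix $A$ and apply the design (2) with $\gamma=2.085$. We can take the columns of $U$ and $V$ to be normalized characters, up to sign. Then

$$x=(S\chi_1(\xi),\dots,S\chi_d(\xi))$$

for distinct characters $\chi_i$. A product of one or three entries has mean zero because of $S$. A product of two distinct entries has mean zero by orthogonality. Thus the entries are three-wise independent uniform signs.

The entries of $V$ are $\pm m^{-1/2}$, so the columns of $W$ have equal norms. We rescale them to $\sqrt{d/m}$. This leaves $\beta_D$ unchanged and gives $\mathrm{tr}(J)=\|W\|_F^2/2=d/2$. We have $m=e^{O(t)}=d^{O(1)}$. The bounds on $\beta_D$ follow from Section III-C, Lemma 1, and the monotonicity of $\beta_D$. ∎

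### B. Design of the Function

Let $\mathcal Q$ be the space of polynomial functions $\mathbb F_2^r\to\mathbb F_2$ of degree at most two, and let $\mathcal A\subset\mathcal Q$ be the affine functions. For a linear functional $\lambda$ on $\mathcal Q$, let $\mathrm{rk}(\lambda)$ be the rank of the symmetric bilinear form $(a,b)\mapsto\lambda(ab)$ on $\mathcal A$. For $f:\mathcal Q\to\mathbb R$, define

$$\mathcal E(f)=\sum_\lambda\mathrm{rk}(\lambda)\hat f(\lambda)^2 .$$

The following lemma converts rank into entropy.

**Lemma 2.** For $f\ne0$, define $F_T$ on $\mathcal A^{2T}$ by

$$F_T(a_1,b_1,\dots,a_T,b_T)=f(a_1b_1+\dots+a_Tb_T).$$

Then $H(F_T)/(T\log4)\to\mathcal E(f)/\|f\|^2$ as $T\to\infty$.

The proof is in Appendix A. This composition commutes with the absolute value, so it suffices to find $f$ with $\mathcal E(|f|)>2.085\,\mathcal E(f)>0$.

Let $\mathrm{Alt}_r$ be the space of alternating $r\times r$ matrices over $\mathbb F_2$, that is, symmetric matrices with zero diagonal. We use the pairing $\langle C,B\rangle=\sum_{i<j}C_{ij}B_{ij}$, and write $k(B)$ for the nullity of $B$. For $Q\in\mathcal Q$, define $B_Q\in\mathrm{Alt}_r$ and the normalized Gauss sum $G(Q)$ by

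$$zB_Qw^\top=Q(z+w)+Q(z)+Q(w)+Q(0),\qquad G(Q)=2^{-r/2}\sum_{z\in\mathbb F_2^r}(-1)^{Q(z)}.$$

We take

$$f(Q)=G(Q)\,\phi\big(k(B_Q)\big) \tag{3}$$

for a real sequence $\phi$. Let $\hat\phi_r(C)$ be the Fourier coefficients of $B\mapsto\phi(k(B))$ on $\mathrm{Alt}_r$, and put

$$\mathcal N_r(\phi)=\sum_C\hat\phi_r(C)^2,\qquad\mathcal E_r(\phi)=\sum_C\mathrm{rank}(C)\,\hat\phi_r(C)^2 .$$

**Lemma 3.** Let $r\ge2$, $\psi(k)=2^{-k/2}|\phi(k)|$, and $\psi^+(k)=\psi(k+1)$. The function (3) satisfies

$$\mathcal E(f)=\mathcal N_r(\phi)+\mathcal E_r(\phi), \tag{4}$$

$$\mathcal E(|f|)=\mathcal E_r(\psi)+(2-2^{1-r})\big(2\mathcal N_{r-1}(\psi^+)+\mathcal E_{r-1}(\psi^+)\big). \tag{5}$$

The proof is in Appendix B. To evaluate these expressions, define

$$P_0=\prod_{l\ge0}(1-2^{-2l-1}),\qquad P_1=2P_0,\qquad P_4=\frac{16}{315}P_0,\qquad P_5=\frac{32}{9765}P_0,$$

and $\Lambda_s=\sum_{l\ge s}1/(2^{2l+1}-1)$. Let $\mathbf 1_k$ denote the indicator of $\{k\}$.

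**Lemma 4.** Let $\nu\in\{0,1\}$, $u\in\mathbb R$, and $\phi=\mathbf 1_\nu+u\mathbf 1_{\nu+4}$. As $r\to\infty$ with $r\equiv\nu\pmod2$,

$$\mathcal N_r(\phi)\to P_\nu+u^2P_{\nu+4},\qquad\mathcal E_r(\phi)\to2\Lambda_\nu P_\nu+\big(12u+(4+2\Lambda_{\nu+2})u^2\big)P_{\nu+4}.$$

The proof is in Appendix C.

### C. Proof of Theorem 4

Let $r$ be odd and $\phi=\mathbf 1_1-8\cdot\mathbf 1_5$. Then

$$\psi=2^{-1/2}(\mathbf 1_1+2\cdot\mathbf 1_5),\qquad\psi^+=2^{-1/2}(\mathbf 1_0+2\cdot\mathbf 1_4).$$

By Lemmas 3 and 4 and the identity $\Lambda_0=1+\Lambda_1$, we have, as $r\to\infty$,

$$\frac{\mathcal E(f)}{P_0}\to2+4\Lambda_1+\frac{32}{9765}(224+128\Lambda_3),$$

$$\frac{\mathcal E(|f|)}{P_0}\to4+4\Lambda_1+\frac{16}{315}(48+8\Lambda_2)+\frac{16}{9765}(40+8\Lambda_3).$$

Comparison with a geometric series gives $\frac1{96}<\Lambda_3<\frac{128}{127}\cdot\frac1{96}$, so $0.0104<\Lambda_3<0.0105$. Also, $\Lambda_2=1/31+\Lambda_3$ and $\Lambda_1=1/7+\Lambda_2$. Hence the first limit is positive and less than $3.481$, and the second is greater than $7.263$. Their ratio exceeds $2.086$.

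Fix a large odd $r$ with $\mathcal E(|f|)>2.086\,\mathcal E(f)>0$. By Lemma 2, applied to $f$ and to $|f|$, the function $F=F_T$ satisfies the theorem for large $T$. ∎

### D. Risk Lower Bounds for MDL Estimators

A large $\beta_D$ limits the actual risk, as well as the upper bound of [2]. Let the true parameter $v^*$ be uniform on the unit sphere of $\mathbb R^m$. Write $\|u\|_J^2=uJu^\top$, and define the average risk

$$\mathcal R(\hat v)=\mathbb E\,D_{KL}(p_{v^*}\|p_{\hat v})=\frac{\mathbb E\|\hat v-v^*\|_J^2}{2\sigma^2}.$$

The estimator $\hat v=0$ has risk $\mathcal R_0=\mathrm{tr}(J)/(2m\sigma^2)$. A two-stage code is a countable set $\ddot V\subset\mathbb R^m$ with code lengths $L$ satisfying $\sum_{u\in\ddot V}e^{-L(u)}\le1$, both chosen before the data are seen.

**Theorem 5.**

1) Every estimator $\hat v$ based on $n$ samples satisfies $\mathcal R(\hat v)\ge\beta_n\mathcal R_0$.
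2) For every two-stage code, every estimator $\ddot v$ with values in $\ddot V$, every sample size, and every integer $D\ge1$,

$$\mathcal R(\ddot v)\ge\Big(\beta_D-\frac{2\,\mathbb E[L(\ddot v)]}{D}\Big)\mathcal R_0 .$$

*Proof:* Both arguments are standard. For 1), condition on the inputs, and let $\Pi$ project onto the orthogonal complement of the $n$ observed vectors $X$. The reflection $v^*\mapsto v^*-2v^*\Pi$ preserves the distribution of $v^*$ and does not change the data. Averaging over the two reflected points gives

$$\mathbb E\|\hat v-v^*\|_J^2\ge\mathbb E\|v^*\Pi\|_J^2=\mathrm{tr}(\Pi J)/m .$$

Now (1) gives the claim.

For 2), let $J'$ be $J$ with its first $D$ eigenvalues replaced by zero. Its eigenvalues are at most $\bar\mu=\mathrm{tr}(J)/D$. The uniform distribution on the sphere satisfies $\mathbb E\exp(v^*g^\top)\le\exp(\|g\|^2/2m)$ for every $g$. Take $g=(m/\bar\mu)uJ'$. Since $\|uJ'\|^2\le\bar\mu\|u\|_{J'}^2$, every fixed $u$ satisfies

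$$\mathbb E\exp\Big(\frac m{2\bar\mu}\big(\|v^*\|_{J'}^2-\|v^*-u\|_{J'}^2\big)\Big)\le1 .$$

Multiply by $e^{-L(u)}$, sum over $\ddot V$, keep the term $u=\ddot v$, and apply Jensen's inequality. This yields

$$\mathbb E\|v^*-\ddot v\|_J^2\ge\mathbb E\|v^*-\ddot v\|_{J'}^2\ge\frac{\beta_D\mathrm{tr}(J)-2\bar\mu\,\mathbb E[L(\ddot v)]}{m},$$

which proves 2). ∎

Theorems 3 and 5, with $D=\lfloor d^{2.085}\rfloor$, give the following.

**Corollary 1.** For the networks of Theorem 3 and any $\sigma>0$, the average risk is at least $(1/2-o(1))\mathcal R_0$ for

- every estimator based on at most $d^{2.08}$ samples, and
- every MDL estimator with $\mathbb E[L(\ddot v)]\le d^{2.08}$, whatever the sample size.

By comparison, projecting $v^*$ onto the first $D_0$ eigenvectors leaves the risk $\beta_{D_0}\mathcal R_0$. For Gaussian inputs, this is less than $0.023\,\mathcal R_0$.

### E. Remarks on our Bounds

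Two effects produce the ratio in Theorem 4. For $\phi=\mathbf 1_1$ alone, the mean rank $\mathcal E(f)/\|f\|^2$ tends to about $1.37$, and removing the signs raises it by exactly one. The term $12u$ in Lemma 4 does the rest. A negative value of $\phi(5)$ makes this term negative for $f$ and positive for $|f|$. Neither effect can occur with the Hamming weight in place of the rank, since $\mathcal E$ is then the total influence, which never increases under the absolute value.

The share $1/2$ in Theorem 3 is optimal. We do not claim that the exponent $2.085$ or the constant $\sqrt3/2$ is optimal, and our construction needs very large $d$. We have not determined $\kappa$, nor whether it is finite. By Theorem 2, $\kappa=\infty$ would mean that no polynomial number of directions guarantees a fixed improvement over one half.

## Appendix A: Proof of Lemma 2

We have $F_T=\sum_\lambda\hat f(\lambda)\Psi_\lambda$, where $\Psi_\lambda=\prod_{i=1}^T(-1)^{\lambda(a_ib_i)}$. Let

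$$V_\lambda=\{\lambda(a\,\cdot):a\in\mathcal A\}\subset\mathcal A^*,$$

a subspace of dimension $\mathrm{rk}(\lambda)$. Averaging first over $b$ and then over $a$ shows that the Fourier transform of $(-1)^{\lambda(ab)}$ has modulus $2^{-\mathrm{rk}(\lambda)}$ on $V_\lambda^2$ and vanishes elsewhere. Hence $\hat\Psi_\lambda^2$ is the uniform distribution on $V_\lambda^{2T}$.

For a frequency $\omega\in(\mathcal A^*)^{2T}$, let $\rho(\omega)$ be the dimension of the span of its $2T$ components. A uniform element of $V_\lambda^{2T}$ has $\rho(\omega)=\mathrm{rk}(\lambda)$ with probability tending to one. The products $ab$ span $\mathcal Q$, so a nonzero functional has positive rank. Thus, for $\lambda\ne\lambda'$,

$$\mathbb E[\Psi_\lambda\Psi_{\lambda'}]=2^{-T\,\mathrm{rk}(\lambda+\lambda')}\to0 .$$

The number of functionals is fixed, and therefore, for each $j$,

$$\sum_{\rho(\omega)=j}\hat F_T(\omega)^2\to\sum_{\mathrm{rk}(\lambda)=j}\hat f(\lambda)^2. \tag{6}$$

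There are $O(4^{Tj})$ frequencies with $\rho(\omega)=j$. Each of them satisfies $\hat F_T(\omega)^2=O(4^{-Tj})$, because only functionals of rank at least $j$ contribute to it. Here the constants do not depend on $T$. The first estimate bounds the entropy from above and the second from below, giving

$$H(F_T)=T\log4\sum_\omega\rho(\omega)\frac{\hat F_T(\omega)^2}{\|F_T\|^2}+O(1).$$

Together with (6), this proves the lemma. ∎

## Appendix B: Proof of Lemma 3

The map $Q\mapsto B_Q$ is linear, is onto $\mathrm{Alt}_r$, and vanishes on $\mathcal A$. For $a\in\mathcal A$, let $a'\in\mathbb F_2^r$ be its vector of linear coefficients. Then $B_{ab}=a'^\top b'+b'^\top a'$, so

$$\langle C,B_{ab}\rangle=a'Cb'^\top. \tag{7}$$

We first prove (4). By definition,

$$f(Q)=2^{-r/2}\sum_{z,C}\hat\phi_r(C)(-1)^{Q(z)+\langle C,B_Q\rangle}.$$

The functionals in the exponent are distinct, since the restriction to $\mathcal A$ determines $z$, after which $C$ is determined. By (7), the associated bilinear form is $a(z)b(z)+a'Cb'^\top$. The pair $(a(z),a')$ is a coordinate system on $\mathcal A$, so this form has rank $1+\mathrm{rank}(C)$. Summing over $C$ and the $2^r$ points $z$ gives (4).

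Next, we prove (5). From

$$Q(z)+Q(z+w)=Q(w)+Q(0)+zB_Qw^\top, \tag{8}$$

we obtain

$$G(Q)^2=\sum_{w:\,wB_Q=0}(-1)^{Q(w)+Q(0)}.$$

The exponent is linear in $w$ on the null space of $B_Q$. Hence $G(Q)^2\in\{0,2^{k(B_Q)}\}$, and $|G(Q)|=2^{-k(B_Q)/2}G(Q)^2$. It follows that

$$|f|=\sum_wh_w,\qquad h_w(Q)=\mathbf 1[wB_Q=0]\,(-1)^{Q(w)+Q(0)}\,\psi\big(k(B_Q)\big).$$

Adding $a\in\mathcal A$ to $Q$ multiplies $h_w$ by $(-1)^{a'w^\top}$. Thus the functions $h_w$ have disjoint Fourier supports, and $\mathcal E(|f|)=\sum_w\mathcal E(h_w)$. By (7), $\mathcal E(h_0)=\mathcal E_r(\psi)$.

Invertible linear changes of variables preserve $\mathcal E$, so all $w\ne0$ contribute equally. Take $w=(0,\dots,0,1)$, and let $B_Q^-$ be the upper left $(r-1)\times(r-1)$ block of $B_Q$. When $wB_Q=0$, we have $k(B_Q)=1+k(B_Q^-)$. Using (8) for the points $z$ with $z_r=0$, we obtain

$$h_w(Q)=2^{1-r}\sum_{z:\,z_r=0}\ \sum_{C\in\mathrm{Alt}_{r-1}}\widehat{\psi^+}_{r-1}(C)\,(-1)^{Q(z)+Q(z+w)+\langle C,B_Q^-\rangle}.$$

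These functionals are again distinct, since the value at the product of the $i$-th and $r$-th coordinate functions is $z_i$ for $i<r$. Let $a''$ be $a'$ without its last entry. The associated bilinear form is

$$a(z)b(z)+a(z+w)b(z+w)+a''Cb''^\top .$$

The triple $(a(z),a(z+w),a'')$ is a coordinate system on $\mathcal A$, so the rank is $2+\mathrm{rank}(C)$. Therefore,

$$\mathcal E(h_w)=2^{1-r}\big(2\mathcal N_{r-1}(\psi^+)+\mathcal E_{r-1}(\psi^+)\big).$$

There are $2^r-1$ nonzero vectors $w$, which gives (5). ∎

## Appendix C: Proof of Lemma 4

Write $r=2p+\nu$. Put $\pi_a=\prod_{l=1}^a(1-2^{-l})$ and $\tau_a=\prod_{l=1}^a(1-4^{-l})$. Both lie in $[1/4,1]$. Define

$${a\brack b}=\frac{4^{b(a-b)}\tau_a}{\tau_b\,\tau_{a-b}}$$

for $0\le b\le a$, and let it be zero otherwise.

We use two formulas of Delsarte and Goethals [15]; see also [16, Sections 2 and 3]. The number of matrices of rank $2j$ in $\mathrm{Alt}_r$ is

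$$N_j=2^{2rj-2j^2-j}\frac{\pi_r}{\pi_{r-2j}\,\tau_j}. \tag{9}$$

If $B\in\mathrm{Alt}_r$ has nullity $2i+\nu$, then

$$K_j(i):=\sum_{\mathrm{rank}\,C=2j}(-1)^{\langle C,B\rangle}=\sum_{l=0}^j(-1)^{j-l}2^{(j-l)(j-l-1)}{p-l\brack p-j}{i\brack l}2^{(2p+2\nu-1)l}. \tag{10}$$

*1) The norm.* Let $P_k^{(r)}$ be the probability that a uniform element of $\mathrm{Alt}_r$ has nullity $k$, where $k\equiv r\pmod 2$. By (9),

$$P^{(r)}_k\to\frac{2^{-k(k-1)/2}P_0}{\pi_k}.$$

For $k=0,1,4,5$, this limit is the constant $P_k$ of Section IV-B. Parseval's identity gives the limit of $\mathcal N_r(\phi)$.

*2) The weight at each rank.* Alternating matrices of equal rank are congruent, so $\hat\phi_r(C)$ depends only on the rank of $C$. Hence

$$\sum_{\mathrm{rank}\,C=2j}\hat\phi_r(C)^2=\frac{\big(P^{(r)}_\nu K_j(0)+uP^{(r)}_{\nu+4}K_j(2)\big)^2}{N_j}. \tag{11}$$

Collecting the powers of two in (10), we have

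$$K_j(i)=(-1)^j\,2^{2pj-j(j+1)}\sum_{l=0}^{\min\{i,j\}}(-1)^l2^{l^2+2\nu l}{i\brack l}\frac{\tau_{p-l}}{\tau_{p-j}\,\tau_{j-l}}.$$

For $i\le2$, the last sum is bounded uniformly in $p$ and $j$. Thus (11) is $O(2^{-j})$ uniformly in $r$.

Put $\zeta=4^{-j}$. As $p\to\infty$, the last sum tends to $1/\tau_j$ for $i=0$ and to $R(\zeta)/\tau_j$ for $i=2$, where

$$R(\zeta)=1-10\cdot4^\nu(1-\zeta)+16^{1+\nu}(1-\zeta)(1-4\zeta)=\begin{cases}7-70\zeta+64\zeta^2&(\nu=0),\\217-1240\zeta+1024\zeta^2&(\nu=1).\end{cases}$$

By dominated convergence,

$$\mathcal E_r(\phi)\to\sum_{j\ge0}2j\,\frac{2^{-(2\nu+1)j}}{\tau_j}\big(P_\nu+uP_{\nu+4}R(\zeta)\big)^2. \tag{12}$$

*3) Evaluation of the series.* Euler's identity states that

$$\sum_{j\ge0}\frac{\theta^j}{\tau_j}=\prod_{l\ge0}(1-\theta4^{-l})^{-1}\qquad(|\theta|<1).$$

It shows that the weights $P_\nu2^{-(2\nu+1)j}/\tau_j$ sum to one. Let $\langle\cdot\rangle$ denote the average under these weights. The identity and its logarithmic derivative, at $\theta=2^{-2(\nu+s)-1}$, give

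$$\langle\zeta^s\rangle=\prod_{l=\nu}^{\nu+s-1}(1-2^{-2l-1}),\qquad\langle j\zeta^s\rangle=\Lambda_{\nu+s}\langle\zeta^s\rangle .$$

In particular, $\langle j\rangle=\Lambda_\nu$. For a polynomial $g=\sum_{s=0}^4g_s\zeta^s$, put $c_s=g_s\langle\zeta^s\rangle$. Then $\langle g\rangle=\sum_sc_s$ and $\langle jg\rangle=\Lambda_{\nu+2}\langle g\rangle+\Delta(g)$, where

$$\Delta(g)=\frac{c_0}{2^{2\nu+1}-1}+\frac{c_0+c_1}{2^{2\nu+3}-1}-\frac{c_3+c_4}{2^{2\nu+5}-1}-\frac{c_4}{2^{2\nu+7}-1}.$$

The four cases that we need are as follows.

| $\nu$ | $g$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $\langle g\rangle$ | $\Delta(g)$ |
|---|---|---|---|---|---|---|---|---|
| 0 | $R$ | 7 | −35 | 28 | 0 | 0 | 0 | 3 |
| 1 | $R$ | 217 | −1085 | 868 | 0 | 0 | 0 | 3 |
| 0 | $16R^2$ | 784 | −7840 | 40572 | −60760 | 27559 | 315 | 630 |
| 1 | $16R^2$ | 753424 | −7534240 | 26881092 | −34173160 | 14082649 | 9765 | 19530 |

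Thus, for both values of $\nu$,

$$\langle jR\rangle=3,\qquad\langle jR^2\rangle=(2+\Lambda_{\nu+2})\frac{P_\nu}{P_{\nu+4}}.$$

The limit in (12) is therefore

$$\frac2{P_\nu}\big\langle j\,(P_\nu+uP_{\nu+4}R)^2\big\rangle=2\Lambda_\nu P_\nu+12uP_{\nu+4}+(4+2\Lambda_{\nu+2})u^2P_{\nu+4},$$

as claimed. ∎
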